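# ASSESSING A LATENT CORRELATION WITHOUT TRUSTING THE LINK: HOW MANY ORDINAL INDICATORS ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

The agreement between two vectors of ordinal variables, such as forecasts and realizations on several markets, is often measured by the correlation $\rho$ of two normal latent factors in a logit model. The logit link is chosen for convenience, so we ask what can be learned about $\rho$ without it. We consider $n$ independent observations, a positive correlation, and $p$ conditionally independent indicators per factor, where $n^\nu\le p\le n$ for some $\nu>0$. For unknown monotone response functions that are informative on average, the minimax rate is $n^{-1/2}+(p\log n)^{-1}$. Valid upper confidence limits can match Fisher's limit based on the unobserved factors if and only if $p\log n/\sqrt n\to\infty$. This condition is necessary even when the logit model happens to be true. Lower limits need far fewer indicators. If $p\ge n^{1/8+\epsilon}$, we construct a lower limit that is valid for all response functions with uniformly bounded slopes and matches Fisher's limit when the logit model is true. The exponent $1/8$ cannot be reduced.

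*Key words and phrases.* Latent variable, ordinal data, attenuation, nonparametric item response model, parallel forms, honest confidence limit, minimax rate.

**1. Introduction.** Huber, Scaillet and Victoria-Feser (2009) ask whether the forecasts of a broker–dealer are worth their price. They attach one normal factor to a vector of ordinal forecasts and another to the vector of realizations, and measure predictive ability by the correlation $\rho$ of the factors. They estimate $\rho$ in a cumulative logit model and form confidence limits by the transformation of Fisher (1915), as if the factors had been observed. In their simulations, nominal 95% intervals have coverage 84.9%.

Two questions arise. When can the factors be treated as observed? And how much of a conclusion about $\rho$ comes from the data rather than from the link? The second matters because a latent correlation is an observed correlation corrected for attenuation [Spearman (1904)], and the measurement model determines the size of the correction.

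We answer both questions when the number $p$ of indicators grows at least like a small power of $n$. We keep normal factors and conditional independence, and leave the response functions unspecified. The answer depends on the direction of the claim. Bounding a positive $\rho$ from above with Fisher's precision takes more than $\sqrt n/\log n$ indicators. Bounding it from below, which is what a buyer of forecasts needs, takes $n^{1/8+o(1)}$ indicators when the data follow the logit model and validity is required for all response functions with bounded slopes.

Several lines of work are related. With a known link, Cui and Xu (2026a) study marginal likelihood as $p$ grows, and Cui and Xu (2026b) show that an unknown latent *distribution* leaves an ambiguity that vanishes faster than any power of $p$. For unknown monotone response functions, Douglas (1997, 2001) proves consistency and asymptotic identifiability in a single-factor model. Klaassen and Wellner (1997) show that unknown monotone transformations cost nothing for estimating a normal correlation when there is no measurement error.

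The closest quantitative results concern small measurement errors. Kitagawa, Nybom and Stuhler (2018) correct rank correlations by a small variance expansion. Jochmans and Weidner (2019) obtain root-$n$ inference on a latent distribution function when $n/p^4\to0$, assuming three derivatives of its density. Without smoothness, Vinayak et al. (2019) obtain the Wasserstein rate $(p\log n)^{-1/2}$ for identical binary indicators, over a polynomial range of $p$. The term $(p\log n)^{-1}$ in our two-sided rate is the square of theirs, although our indicators differ from one another and their error variance is unknown. Confidence sets for Spearman's correction in the classical linear model are studied by Moss (2019). We know of no earlier counterpart of the one-sided threshold.

Section 2 describes the models, and Section 3 relates $\rho$ to canonical and split-half correlations. Section 4 treats estimation and Section 5 the one-sided correction. Section 6 shows that the thresholds are sharp. Complete proofs follow in the supplementary material at the end of the paper.

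**2. A SEM with unspecified response functions.** Let $(F,G)$ be standard bivariate normal with correlation $\rho\in[\rho_0,\rho_1]\subset(0,1)$. Negative correlations are handled by reversing one scale, which exchanges upper and lower limits. We observe $n$ independent copies of $\mathbf X=(X_1,\dots,X_p)$ and $\mathbf Y=(Y_1,\dots,Y_p)$, whose entries take the ordered values $0,1/q,\dots,1$, with $q$ fixed. Given $(F,G)$, the $2p$ entries are independent, the law of $X_j$ depends only on $F$, and that of $Y_j$ only on $G$.

Every assumption and construction stated for $\mathbf X$ also applies to $\mathbf Y$, whose quantities carry an asterisk. Write $f_j(t)=E[X_j\mid F=t]$ and $\bar f=p^{-1}\sum_jf_j$. We use three classes of structural equation models (SEM).

- The *logit* class $\mathcal L$ has $P(X_j\ge k/q\mid F=t)=\Lambda(a_{jk}+\beta_jt)$, where $\Lambda$ is the logistic distribution function. The parameters of each indicator lie in a fixed compact subset $\Theta$ of $\{a_1>\dots>a_q,\ \beta>0\}$.
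- The *monotone* class $\mathcal M$ has each $P(X_j\ge k/q\mid F=t)$ nondecreasing in $t$, and $\bar f(t)-\bar f(s)\ge\int_s^t\kappa$ for $s<t$. Here $\kappa$ is a fixed positive continuous function. The response functions need not be continuous.
- The *bounded slope* class $\mathcal S$ has $|f_j(t)-f_j(s)|\le B|t-s|$ for all $j$, with $B$ fixed. Monotonicity is not required.

We take $B\ge B_0$ and $\kappa(t)\le B_0^{-1}e^{-B_0|t|}$, where $B_0$ is a sufficiently large constant depending on $\Theta$. In particular, $\mathcal L\subset\mathcal M\cap\mathcal S$.

Throughout, $n\to\infty$ and $n^\nu\le p\le n$ for a fixed $\nu>0$. We write $\mathbb P_n$, $\operatorname{var}_n$ and $\operatorname{cov}_n$ for sample means, variances and covariances. Our benchmark is the sample correlation $r_n$ of the unobserved pairs $(F_i,G_i)$. For $0<\alpha<1/2$, Fisher's one-sided limits of level $1-\alpha$ are $\ell_\pm(r_n)$, where

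$$\ell_\pm(r)=\tanh\{\tanh^{-1}r\pm\Phi^{-1}(1-\alpha)(n-3)^{-1/2}\}.$$

Both of our procedures set aside a pilot sample of size $\lfloor n/\log n\rfloor$ and compute sample moments from the rest. This changes $r_n$ by $o_P(n^{-1/2})$, so we keep the notation $n$ and $r_n$ for the remaining sample.

**3. Relationship with canonical and split-half correlations.** The coefficient $\rho$ is the largest correlation between a function of $(F,\mathbf X)$ and a function of $(G,\mathbf Y)$. We need the following form of this classical fact [Gebelein (1941), Lancaster (1957)].

PROPOSITION 1. *Let $\tau$ and $\tau^*$ be nonconstant square integrable functions of $(F,\mathbf X)$ and $(G,\mathbf Y)$. Put $\gamma=\operatorname{corr}(\tau,F)$ and $s=(1-\gamma^2)^{1/2}$, and define $\gamma^*,s^*$ likewise. Then*

$$\operatorname{corr}(\tau,\tau^*)\le\rho\gamma\gamma^*+\rho^2ss^*\le\rho-\tfrac12\rho(1-\rho)(s^2+s^{*2}).\tag{1}$$

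Suppose now that two scores $T_+$ and $T_-$ are conditionally independent, with conditional means $\tau_+$ and $\tau_-$. With $\tau=(\tau_++\tau_-)/2$,

$$\operatorname{cov}(T_+,T_-)=\operatorname{var}\tau-\tfrac14\operatorname{var}(\tau_+-\tau_-).\tag{2}$$

This identity underlies the split-half bound of Guttman (1945). Spearman's correction uses the left side of (2) in place of $\operatorname{var}\tau$, and so it has two sources of error. By (1), a true score that is nonlinear in the factor makes the corrected correlation too small. By (2), halves that are not parallel make it too large. We show that the first error cannot be detected below the scale $(p\log n)^{-1}$, whereas the second can be reduced to about $p^{-4}$ by choosing the halves well.

**4. Estimation and asymptotic properties.** Consider a model in $\mathcal M$. Given $F$, the score $S=p^{-1}\sum_jX_j$ has mean $U=\bar f(F)$ and variance $v/p$, where $v=p^{-1}\sum_j\operatorname{var}(X_j\mid F)$. Let $H$ be the distribution function of $U$, and $C_r$ the normal copula with correlation $r$. Since $\bar f$ is strictly increasing,

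$$P(U\le u,U^*\le u^*)=C_\rho(H(u),H^*(u^*)).\tag{3}$$

We estimate both sides by deconvolution and pool the resulting tetrachoric equations.

To estimate $v$, sort the observations by $S$. Let $i'$ be the successor of $i$, or the predecessor if $i$ is last, and put

$$\hat v_i=\frac1{2p}\sum_j(X_{ij}-X_{i'j})^2.$$

Let $\chi$ be smooth, even, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Put $\omega^2=(p\log p)/100$. For $0\le v\le1/2$, let $K_v$ be the convolution operator with Fourier multiplier $\chi(\zeta/\omega)\exp\{v\zeta^2/(2p)\}$ [see Stefanski and Carroll (1990)]. With $1_u$ the indicator of $(-\infty,u]$, define

$$\hat H(u)=\mathbb P_n[K_{\hat v}1_u(S)],\qquad \hat H_2(u,u^*)=\mathbb P_n[K_{\hat v}1_u(S)\,K_{\hat v^*}1_{u^*}(S^*)].$$

For the pooling weights, fix $A\ge1$ and let $\tilde H$ be the pilot empirical distribution function of $S$. Truncate $\Phi^{-1}(\tilde H)$ to $[-A,A]$ and convolve it with a smooth density of sufficiently small support, depending on $A$ and $\kappa$. Let $w$ be the derivative of the result. The estimator $\hat\rho$ minimizes $|\Psi(r)|$ over $0\le r\le(1+\rho_1)/2$, where

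$$\Psi(r)=\iint\{\hat H_2(u,u^*)-C_r(\hat H(u),\hat H^*(u^*))\}\,w(u)w^*(u^*)\,du\,du^*.$$

Outside a neighborhood of $[\Phi(-A-1),\Phi(A+1)]^2$, we replace $C_r$ by a smooth extension to $\mathbb R^2$ with bounded derivatives in all arguments, including $r$.

THEOREM 1 (Rate and efficiency). *For fixed $A$, uniformly over $\mathcal M$,*

$$\hat\rho-\rho=O_P\Big(\frac1{\sqrt n}+\frac1{p\log n}\Big).$$

*If $p\log n/\sqrt n\to\infty$ and $A\to\infty$ sufficiently slowly, then $\hat\rho=r_n+o_P(n^{-1/2})$ uniformly over $\mathcal M$.*

**5. A one-sided correction for attenuation.** Here the logit model serves only as a working model. By discarding indicators, we may suppose in the construction that $p\le n^{1/7}$. Put

$$\eta=p^{-1/2},\qquad\Delta=\eta^8+\eta^{1/4}n^{-1/2},\qquad\lambda=\exp\{(\log n)^{3/4}\}.$$

From the pilot sample, estimate the logit parameters within $\Theta$ and the correlation within $[\rho_0,\rho_1]$, as in Lemma 2 below. Denote the fitted mean responses by $\tilde f_j$ and the fitted correlation by $\tilde\rho$.

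*Locating the factor.* Take seven disjoint groups of indicators $I_0,\dots,I_6$, each of size $m=\lfloor p/7\rfloor$. Let $A_n=10\sqrt{\log n}$. Let $Z$ be the point $z$ of the grid $\eta\mathbb Z\cap[-A_n,A_n]$ that minimizes $|\sum_{j\in I_0}\{X_j-\tilde f_j(z)\}|$. For the other groups, define residuals and Taylor coefficients by

$$\xi_j=\frac{X_j-\tilde f_j(Z)}{\tilde f_j'(Z)},\qquad b_{jl}(z)=\frac{\tilde f_j^{(l)}(z)}{l!\,\tilde f_j'(z)},\quad1\le l\le6.$$

The $b_{jl}$ are bounded, and $b_{j1}=1$. Let $\mathcal B_{kz}\subset\mathbb R^{I_k}$ be the span of the six vectors $(b_{jl}(z))_{j\in I_k}$.

*Splitting the indicators.* A *split* $y$ assigns to each $k=1,\dots,6$ and each grid point $z$ a vector $y_{kz}\in\mathbb R^{I_k}$ with

$$y_{kz}\perp\mathcal B_{kz},\qquad\|y_{kz}\|_1=2,\qquad\|y_{kz}\|_\infty\le4/m.\tag{4}$$

Its positive and negative parts $y_{kz}^\pm$ are probability vectors with disjoint supports. By (4), they define the same polynomial

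$$h_{kz}(x)=\sum_{l=1}^6\sum_{j\in I_k}y_{kzj}^\pm b_{jl}(z)\,x^l=x+\cdots.$$

Matching coefficients successively gives unique numbers $c_{1z}=1,c_{2z},\dots,c_{6z}$ such that

$$\sum_{k=1}^6c_{kz}\,h_{1z}(x)\cdots h_{kz}(x)=x+O(x^7).\tag{5}$$

These numbers are polynomials in the coefficients of the $h_{kz}$, and hence are bounded. With $L_k^\pm=\sum_{j\in I_k}y_{kZj}^\pm\xi_j$, define two forms and their average:

$$T_\pm=Z+\sum_{k=1}^6c_{kZ}\,L_1^\pm\cdots L_k^\pm,\qquad T=(T_++T_-)/2.$$

*The statistic.* We would like to minimize Spearman's corrected correlation over all splits. One linear term would then overfit, so we remove it and test separately that its mean is small.

Let $\boldsymbol\xi=(\xi_j)_{j\in I_1}$. Stack the vectors $1\{Z=z\}(Z^*-\tilde\rho Z)\boldsymbol\xi$ over $z$ to form $V$. Let $V^\perp$ be obtained by projecting block $z$ orthogonally onto $\mathcal B_{1z}^\perp$. Stack the vectors $(y_{1z}^++y_{1z}^-)/2$ to form $\bar y$. Define

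$$R(y,y^*)=\frac{\operatorname{cov}_n(T,T^*)-\bar y\cdot\mathbb P_nV^\perp-\bar y^*\cdot\mathbb P_nV^{*\perp}}{\{\operatorname{cov}_n(T_+,T_-)\operatorname{cov}_n(T_+^*,T_-^*)\}^{1/2}}.$$

We make three checks for each of $\mathbf X$ and $\mathbf Y$:

(i) $1/2\le\operatorname{var}_nZ\le2$;

(ii) $\max_z\|\mathbb P_n[1\{Z=z\}\boldsymbol\xi\boldsymbol\xi^\top]\|_{\rm op}\le\lambda\eta$;

(iii) the inner product of the two half-sample means of $V^\perp$ is at most $\lambda\Delta^2/\eta$.

Check (iii) uses an unbiased estimate of a squared norm, a device familiar from adaptive confidence sets [see, e.g., Robins and van der Vaart (2006)]. If all checks pass, let $\hat\rho_-$ be $\inf_{y,y^*}R(y,y^*)$, truncated to $[0,(1+\rho_1)/2]$. Otherwise let $\hat\rho_-=0$.

THEOREM 2 (One-sided validity and adaptation). *There is a deterministic sequence $\varepsilon_n=n^{o(1)}p^{-4}+o(n^{-1/2})$ such that*

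$$\inf_{P\in\mathcal S}P(\hat\rho_-\le r_n+\varepsilon_n)\to1,\qquad\inf_{P\in\mathcal L}P(|\hat\rho_--r_n|\le\varepsilon_n)\to1.$$

The procedure does not use the value of $B$.

**6. Optimality and confidence limits.** By a *logit sequence* we mean any sequence $P_n\in\mathcal L$ with a fixed correlation $\rho\in(\rho_0,\rho_1)$.

THEOREM 3 (Indistinguishable models). *For every logit sequence $P_n$ there are $c>0$ and models $Q_n^\pm\in\mathcal M\cap\mathcal S$ such that, for large $n$,*

$$\rho(Q_n^+)\ge\rho+\frac c{p\log n},\qquad\rho(Q_n^-)\le\rho-\frac{c\,\min\{p^{-4},(np^7)^{-1/4}\}}{\log n},$$

*and the total variation distance between the laws of the observed sample under $Q_n^\pm$ and $P_n$ tends to zero.*

The rate $n^{-1/2}$ cannot be improved even when the factors are observed. Hence the rate in Theorem 1 is minimax over $\mathcal M$. For $p\ge n^{1/9}$, the minimum in Theorem 3 equals $p^{-4}$, which matches Theorem 2 up to the factor $n^{o(1)}$.

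Call a confidence limit *honest* over a class if its smallest coverage over that class is at least $1-\alpha-o(1)$. Call it *efficient* along a sequence of models if it equals the corresponding limit $\ell_\pm(r_n)$ up to $o_P(n^{-1/2})$.

COROLLARY (Two thresholds).

(a) *If $p\log n/\sqrt n\to\infty$, the limits $\ell_\pm(\hat\rho)$, with $A\to\infty$ slowly, are honest and efficient throughout $\mathcal M$. Otherwise, no upper limit that is honest over $\mathcal M\cap\mathcal S$ is efficient along any logit sequence.*

(b) *Fix $\epsilon>0$. If $p\ge n^{1/8+\epsilon}$, the lower limit $\ell_-(\hat\rho_-)$ is honest over $\mathcal S$ and efficient throughout $\mathcal L$. If $p\le n^{1/8-\epsilon}$, then for every logit sequence there are $d_n$ with $\sqrt n\,d_n\to\infty$ such that every lower limit honest over $\mathcal M\cap\mathcal S$ is at most $\rho-d_n$ with probability at least $1-\alpha-o(1)$.*

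Between the two thresholds, logit data can thus certify with full precision that the association is at least a given size, without the link being assumed. They cannot certify with that precision that it is at most a given size.

These results describe the information in the data as $n$ and $p$ grow. They do not justify Fisher's limits for a handful of markets. We also make no claim that the constants are practical, or that the infimum defining $\hat\rho_-$ can be computed quickly.

## SUPPLEMENTARY MATERIAL: TECHNICAL DEVELOPMENTS AND PROOFS

Constants $c,C>0$ may change from line to line, and $n$ is large. "With high probability" means with probability tending to one, uniformly over the class considered.

**A. Proof of Proposition 1.** Standardize the variables and write $\tau=\gamma F+W$, where $W$ is orthogonal to $1$ and $F$, and $EW^2=s^2$. Since $E[G\mid F,\mathbf X]=\rho F$, we have $E[WG]=0$, and likewise $E[W^*F]=0$. Conditional independence gives $E[WW^*]=E\{E[W\mid F]\,E[W^*\mid G]\}$. Both conditional means have Hermite expansions starting at degree two, so Mehler's formula bounds this term by $\rho^2ss^*$. For the second inequality, use $2\gamma\gamma^*\le2-s^2-s^{*2}$ and $2ss^*\le s^2+s^{*2}$. ∎

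**B. Proof of Theorem 1.**

LEMMA 1. *With high probability, simultaneously for $l=0,1,2$ and all bounded $g$ with bounded weak derivative $g^{(l)}$,*

$$\mathbb P_n|K_{\hat v}g(S)-K_vg(S)|+\sup_t\big|E[K_vg(S)\mid F=t]-K_0g(\bar f(t))\big|\le Cp^{-2/5}\omega^{-l}\|g^{(l)}\|_\infty.$$

PROOF. By stochastic monotonicity, increments of $E[X_j^2\mid F=t]$ lie between zero and twice those of $f_j(t)$. The same holds for $f_j(t)^2$. Thus, for any two observations $i\ne k$,

$$|v_i-v_k|\le2|U_i-U_k|,\qquad p^{-1}\sum_j\{f_j(F_i)-f_j(F_k)\}^2\le|U_i-U_k|.$$

The conditional mean of $(2p)^{-1}\sum_j(X_{ij}-X_{kj})^2$ given the factors is therefore within $2|U_i-U_k|$ of $v_i$. By Hoeffding's inequality and a union bound, with high probability all these pairwise statistics and all the $S_i$ are within $C(\log n/p)^{1/2}$ of their conditional means. Since $\sum_i|S_i-S_{i'}|\le2$, it follows that

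$$\mathbb P_n|\hat v-v|\le C(\log n/p)^{1/2}.\tag{6}$$

As a function of $\zeta/\omega$, the multiplier of $K_v$ is supported in $[-2,2]$. It is bounded, with its first two derivatives, by $Cp^{1/50}$. Fourier inversion then bounds the $L^1$ norms of the kernel and its derivatives, giving

$$\|(K_vg)^{(k)}\|_\infty\le Cp^{1/50}\omega^{k-l}\|g^{(l)}\|_\infty,\qquad l\le k\le3.\tag{7}$$

The first term in the lemma is bounded by (6), (7) and the identity $\partial_vK_vg=-(K_vg)''/(2p)$.

For the second term, condition on $F$ and replace the summands of $S$, one at a time, by normal variables with the same means and variances. By Taylor's formula the expectation changes by at most $Cp^{-2}\|(K_vg)'''\|_\infty$. After the replacement it equals $K_0g(U)$ exactly. Now apply (7). ∎

*The weights.* Fix $A$; constants may now depend on it. The function $\varphi=\Phi^{-1}\circ H$ satisfies $\varphi(U)=F$. By the lower bound on the increments of $\bar f$, every truncation of $\varphi$ to a bounded range is Lipschitz, uniformly over $\mathcal M$. In particular, the functions $H$ are equicontinuous. Since $E(S-U)^2\le1/p$, we get $\|\tilde H-H\|_\infty\to0$ in probability.

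For a sufficiently narrow smoothing density, the following therefore hold with high probability. The function $w$ is nonnegative, has bounded derivatives and integral $2A$, and is supported in $I=\{|\varphi|\le A+1\}$. Moreover, $-A+\int_{-\infty}^uw$ is within $1/A$ of $\varphi(u)$ truncated to $[-A,A]$. Let $\mu$ be the image of $w(u)\,du$ under $\varphi$. Then

$$|\mu(J)-\operatorname{length}(J\cap[-A,A])|\le2/A\quad\text{for every interval }J.\tag{8}$$

We condition on such a pilot sample.

*The quadratic term.* Let $\hat H^\circ$ be $\hat H$ with $v$ in place of $\hat v$, and write

$$\hat H-H=D+(\hat H^\circ-E\hat H^\circ)+(K_0H-H),\qquad D=\hat H-\hat H^\circ+E\hat H^\circ-K_0H.$$

Lemma 1 with $l=0$ gives $\|D\|_\infty\le Cp^{-2/5}$. With $l=1$ and $g=\int_I\operatorname{sign}\{D(u)\}1_u\,du$, it gives $\int_I|D|\le Cp^{-2/5}/\omega$. Hence $\int_ID^2\le C\omega^{-2}$.

By (7), the second term has pointwise variance at most $Cp^{1/25}/n$. For the third, $|H(u+x)-H(u)|\le C|x|$ for $u\in I$ and all $x$, so that $|K_0H-H|\le C/\omega$ on $I$. Together,

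$$\int_I(\hat H-H)^2=O_P(\omega^{-2})+o_P(n^{-1/2}).\tag{9}$$

*The linear terms.* Suppose that $g,g',g''$ are bounded. The kernel of $K_0$ is even with integral one, so $\|K_0g-g\|_\infty\le C\omega^{-2}$. By (7), $\|K_vg-K_0g\|_\infty\to0$ uniformly in $v$. Thus $K_vg(S)-g(U)$ is bounded and tends to zero in $L^2$. By Lemma 1, its conditional mean is $O(\omega^{-2})$. Conditional independence, Chebyshev's inequality and Lemma 1 give, for two such functions,

$$\mathbb P_n[K_{\hat v}g(S)K_{\hat v^*}g^*(S^*)]=\mathbb P_n[g(U)g^*(U^*)]+O_P(\omega^{-2})+o_P(n^{-1/2}).\tag{10}$$

Expand $C_\rho$ around $(H,H^*)$ in $\Psi(\rho)$. The remainder is bounded by (9). The coefficient of $\hat H(u)$ is

$$d(u)=w(u)\int\partial_1C_\rho(H(u),H^*(u^*))\,w^*(u^*)\,du^*,$$

which is Lipschitz and compactly supported. So (10) applies to this term with $g(x)=\int_x^\infty d$ and $g^*=1$. It applies symmetrically to the term in $\hat H^*$, and to the term in $\hat H_2$ with $g(x)=\int_x^\infty w$ and $g^*(x)=\int_x^\infty w^*$. Using (3), we obtain

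$$\Psi(\rho)=\mathbb P_n\iint\psi_{st}\,d\mu(s)\,d\mu^*(t)+O_P(\omega^{-2})+o_P(n^{-1/2}),$$

where $\psi_{st}$ is the centered version of

$$1\{F\le s,G\le t\}-P(G\le t\mid F=s)1\{F\le s\}-P(F\le s\mid G=t)1\{G\le t\}.$$

Let $\phi_r$ be the standard bivariate normal density with correlation $r$. Uniformly in $r$, we have $-\Psi'(r)=\iint\phi_r\,d\mu\,d\mu^*+o_P(1)$, and the integral is bounded away from zero. The mean value theorem gives

$$\hat\rho-\rho=\frac{\mathbb P_n\iint\psi_{st}\,d\mu\,d\mu^*}{\iint\phi_\rho\,d\mu\,d\mu^*}+O_P(\omega^{-2})+o_P(n^{-1/2}).\tag{11}$$

Since $\omega^2\asymp p\log n$, the first assertion follows.

*Efficiency.* The map $(s,t)\mapsto\psi_{st}\in L^2$ is continuous, uniformly in $\rho$, and $\|\psi_{st}\|_2\le Ce^{-c(s^2+t^2)}$. To see the bound, assume by symmetry that $s\le-|t|$. The first two terms then have norm at most $\Phi(s)^{1/2}$, and the coefficient of the third is at most $\Phi(-c|s|)$.

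By (8), the integrals in (11) therefore converge uniformly to their Lebesgue counterparts as $A\to\infty$, the numerator integral in $L^2$. The limit of the denominator is one. For the numerator, put $\iota_s=1\{F\le s\}-\Phi(s)$ and $\iota_t^*=1\{G\le t\}-\Phi(t)$. Then

$$\psi_{st}=\iota_s\iota_t^*-E[\iota_s\iota_t^*]-\{P(G\le t\mid F=s)-\Phi(t)\}\iota_s-\{P(F\le s\mid G=t)-\Phi(s)\}\iota_t^*.$$

We have $\int\iota_s\,ds=-F$, $\int s\,\iota_s\,ds=(1-F^2)/2$ and $\int\{P(G\le t\mid F=s)-\Phi(t)\}\,dt=-\rho s$. Hence

$$\iint\psi_{st}\,ds\,dt=FG-\rho(F^2+G^2)/2,$$

which is the influence function of $r_n$. When $\omega^{-2}=o(n^{-1/2})$, a diagonal choice of $A\to\infty$ in (11) proves the second assertion. ∎

**C. Proof of Theorem 2.** Recall that $p\le n^{1/7}$ after discarding indicators. We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le n^{o(1)}y$ with a deterministic factor that is uniform over the class. Every positive power of $p$ dominates such factors. It suffices to prove both assertions with $\varepsilon_n=\tilde O(\Delta)$, which is $o(n^{-1/2})$ whenever indicators were discarded.

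LEMMA 2. *Under $\mathcal L$, there are pilot estimates of all parameters whose largest error is at most $Cn^{-1/2}\log n$ with high probability.*

PROOF. Take three indicators of $F$ and dichotomize them as $1\{X_j>0\}$. Parametrize each by its marginal probability and its loading. With the marginal probability fixed, the derivative of the response function with respect to $\beta_j$ is $\Lambda'(a_{j1}+\beta_jt)(t-t_j)$ for some $t_j$. It has mean zero and changes sign once, so it has positive covariance with every bounded strictly increasing function of $F$. Thus $P(X_i>0,X_j>0)$ has positive partial derivatives in $\beta_i$ and $\beta_j$.

The three joint probabilities determine the loadings. Indeed, a larger $\beta_1$ would force smaller $\beta_2$ and $\beta_3$, which changes the probability for the pair $(2,3)$. The Jacobian determinant is a sum of two nonzero terms of the same sign. The margins then determine all thresholds, and $P(X_1>0,Y_1>0)$ determines $\rho$, in each case with a positive derivative.

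The map from the parameters of three $X$'s, three $Y$'s and $\rho$ to their joint table is therefore a smooth injective immersion. Its inverse is Lipschitz on the image of the compact parameter set. Cover all indicators by such tables, fit each by least squares over that set, and apply Hoeffding's inequality. ∎

We condition on the pilot sample, assuming the event in Lemma 2 only when the model is in $\mathcal L$.

*Step 1: facts valid in every model.* On $[-A_n,A_n]$ we have $\tilde f_j'\ge ce^{-CA_n}$. Hence $\xi_j$ and $T_\pm$ are $\tilde O(1)$, and

$$|T_\pm-Z|\lesssim|L_1^\pm|.\tag{12}$$

The grid has $\tilde O(\eta^{-1})$ points, $\|y_{kz}^\pm\|_2\le C\eta$, and $\|\bar y\|_2\lesssim\eta^{1/2}$. By (12), check (ii) implies $\mathbb P_n(T_\pm-Z)^2\lesssim\eta^2$ for every split. With check (i), this shows that $R$ is well defined.

Put $e_j=E[\xi_j\mid F,Z]$. Given $(F,Z)$, the twelve variables $L_k^\pm$ are independent. Therefore $\tau_\pm=E[T_\pm\mid F,Z]$ is obtained by replacing $\xi_j$ by $e_j$ in $T_\pm$. Identity (2) holds, and $\operatorname{cov}(T,T^*)=\operatorname{cov}(\tau,\tau^*)$.

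By Hoeffding's inequality applied entrywise, the statistics in checks (i) and (ii) are within $\tilde O(pn^{-1/2})=o(\eta)$ of their population values with high probability. Suppose that

$$\max_z\|E[1\{Z=z\}\boldsymbol\xi\boldsymbol\xi^\top]\|_{\rm op}\lesssim\eta.\tag{13}$$

Then $E[VV^\top]$ is block diagonal, with norm $\tilde O(\eta)$ and dimension $\tilde O(\eta^{-3})$. Put $\boldsymbol\mu=EV^\perp$. The statistic $N$ in check (iii) has mean $\|\boldsymbol\mu\|^2$ and variance $\tilde O(\eta\|\boldsymbol\mu\|^2/n+\eta^{-1}/n^2)$. By Chebyshev's inequality, with high probability,

$$\big|N-\|\boldsymbol\mu\|^2\big|\le\tfrac12\|\boldsymbol\mu\|^2+\tilde O(\eta^{-1/2}/n).\tag{14}$$

*Step 2: nearly parallel forms exist.* The next lemma ends with the extreme point argument of discrepancy theory [see Beck and Fiala (1981)].

LEMMA 3. *For every model in $\mathcal S$ there is a split, depending only on the model and the pilot sample, such that*

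$$E(\tau_+-\tau_-)^2\lesssim p^{-3}\{E\operatorname{var}(F\mid Z)+\eta^2\}.$$

PROOF. Fix $k$ and $z$, and condition on $Z=z$. (If this event is null, take $M=0$ below.) Let $\bar F$ be $F$ truncated to $[-A_n,A_n]$, and let $t_z$ be its conditional mean. Round $\bar F$ toward $t_z$ on the grid

$$t_z\pm\eta\{(1+C\log n/m)^i-1\},\qquad0\le i\le m/20.$$

For large $C$ this grid spans $[-A_n,A_n]$. The rounded variable $F^\circ$ takes at most $m/8$ values, and $|\bar F-F^\circ|\lesssim(|\bar F-t_z|+\eta)/p$. Put $\delta_z^2=E[(F-F^\circ)^2\mid Z=z]$. Truncation does not increase variances, and $E(F-\bar F)^2\le n^{-40}$. Hence

$$E\delta_Z^2\lesssim p^{-2}\{E\operatorname{var}(F\mid Z)+\eta^2\}.\tag{15}$$

Each coordinate of $\mathbf e=(e_j)_{j\in I_k}$ is a function of $F$ with Lipschitz constant $\tilde O(1)$. So $\mathbf e$ has mean squared distance $\tilde O(m\delta_z^2)$ from the span of its values at the rounding points, a space of dimension at most $m/8$. The eigenvalues of $M=E[\mathbf e\mathbf e^\top\mid Z=z]$ after the first $m/8$ therefore sum to $\tilde O(m\delta_z^2)$. Each eigenvalue after the first $m/4$ is thus $\tilde O(\delta_z^2)$.

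Let $\mathcal N$ be the orthogonal complement of $\mathcal B_{kz}$ and the leading $\lfloor m/4\rfloor$ eigenvectors of $M$. Its dimension is at least $m/2$. An extreme point $x$ of $\mathcal N\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$. Hence $y_{kz}=2x/\|x\|_1$ satisfies (4). Since $\|y_{kz}\|_2^2\le8/m$,

$$E[(y_{kz}\cdot\mathbf e)^2\mid Z=z]\lesssim\delta_z^2/p.$$

Finally, $\tau_+$ and $\tau_-$ are values of the same polynomial at arguments of size $\tilde O(1)$, and their $k$th arguments differ by $y_{kZ}\cdot\mathbf e$. Average over $Z$ and use (15). ∎

*Step 3: validity over $\mathcal S$.* By Step 1, some check fails with high probability unless, for both vectors, $\operatorname{var}Z\in[1/3,3]$, (13) holds and $\|\boldsymbol\mu\|^2\lesssim\Delta^2/\eta$. When a check fails, $\hat\rho_-=0$, which is below $r_n$ with high probability. We may therefore assume these population conditions. They give $|\bar y\cdot\boldsymbol\mu|\lesssim\Delta$.

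Use the splits of Lemma 3. By (12) and (13), the variables $T_\pm$ and $\tau$ are within $\tilde O(\eta)$ of $Z$ in $L^2$. In particular, $\sigma^2=\operatorname{var}\tau$ lies in $[1/4,4]$. Define $\gamma$ and $s$ as in Proposition 1. The variable $F-\gamma(\tau-E\tau)/\sigma$ has variance $s^2$. Replacing $\tau$ by $Z$ shows that

$$E\operatorname{var}(F\mid Z)\lesssim s^2+\eta^2.$$

Let $R_\infty$ be $R$ with population moments in place of sample moments. By (2) and Lemma 3,

$$R_\infty=\operatorname{corr}(\tau,\tau^*)+\tilde O\{p^{-3}(s^2+s^{*2})+\Delta\}.\tag{16}$$

The negative term in (1) absorbs the first error, so

$$R_\infty\le\rho-c(s^2+s^{*2})+\tilde O(\Delta).\tag{17}$$

The splits do not depend on the main sample. Thus $R-R_\infty$ and $r_n-\rho$ are $\tilde O(n^{-1/2})$ with high probability. If $s^2+s^{*2}>n^{-1/4}$, then (17) gives $R\le r_n+\tilde O(\Delta)$. The same follows from (16) if $\gamma\gamma^*<0$, because (1) then gives $\operatorname{corr}(\tau,\tau^*)\le\rho^2$.

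In the remaining case, $s,s^*\le n^{-1/8}\le\eta$. After a common change of sign, the variables $(T_\pm-E\tau)/\sigma$ and $(T_\pm^*-E\tau^*)/\sigma^*$ are within $\tilde O(\eta)$ of $F$ and $G$ in $L^2$. The same holds for their pairwise products, because the scores are $\tilde O(1)$ and the factors have normal tails. The sampling errors of their first and second moments therefore equal those of $(F,G)$ up to $\tilde O(\eta n^{-1/2})$. Also, $\bar y\cdot V^\perp$ has variance $\tilde O(\eta^2)$. Linearizing both ratios gives, with high probability,

$$R-R_\infty=r_n-\rho+\tilde O(\eta n^{-1/2}).$$

By (17), again $R\le r_n+\tilde O(\Delta)$. The infimum over splits is no larger, which proves the first assertion.

*Step 4: the checks pass under $\mathcal L$.* In this step all implied factors are at most $\exp(C\sqrt{\log n})=o(\lambda)$. Hoeffding's inequality and Lemma 2 give $|Z-F|\lesssim\eta$ outside an event of probability $O(n^{-40})$. Such events contribute negligibly to every moment below, and we omit them. It follows that $P(Z=z)\lesssim\eta$ and that check (i) passes with high probability.

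With $\varepsilon=\eta^7+n^{-1/2}$, Taylor's formula gives

$$e_j=\sum_{l=1}^6b_{jl}(Z)(F-Z)^l+\tilde O(\varepsilon).\tag{18}$$

Let $\mathbf e=(e_j)_{j\in I_1}$. The matrix $E[\boldsymbol\xi\boldsymbol\xi^\top\mid F,Z]$ is the sum of $\mathbf e\mathbf e^\top$ and a diagonal matrix with entries $\tilde O(1)$. Since $\|\mathbf e\|^2\lesssim p\eta^2=1$, (13) holds and check (ii) passes with high probability.

By (18), the projection of $\mathbf e$ onto $\mathcal B_{1Z}^\perp$ has norm $\tilde O(\varepsilon/\eta)$. Moreover,

$$Z^*-\tilde\rho Z=G-\rho F+\tilde O(\eta),$$

and $G-\rho F$ is centered and independent of $(F,\mathbf X)$. Conditioning first on $(F,G,Z,Z^*)$, we find that each block of $\boldsymbol\mu$ has norm $\tilde O(\eta\cdot\varepsilon\eta^{-1}\cdot\eta)$. Thus $\|\boldsymbol\mu\|^2\lesssim\eta\varepsilon^2\lesssim\Delta^2/\eta$. By (14), check (iii) passes with high probability.

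*Step 5: all splits agree under $\mathcal L$.* By (5) and (18), $\tau_\pm=F+\tilde O(\varepsilon)$ for every split. Put $u=E[(\tau-F)F]=\tilde O(\varepsilon)$. Then

$$E[T_+T_-]=1+2u+\tilde O(\varepsilon^2),\qquad E[TT^*]=\rho(1+u+u^*)+\tilde O(\varepsilon^2).\tag{19}$$

For a fixed split, Hoeffding's inequality gives $L_k^\pm=\tilde O(\eta)$ outside an event of probability $O(n^{-40})$. With $L=(L_1^++L_1^-)/2$, we therefore have, in $L^2$,

$$T_+T_-=Z^2+2ZL+\tilde O(\eta^2),\qquad TT^*=ZZ^*+Z^*L+ZL^*+\tilde O(\eta^2).\tag{20}$$

Write $\mathbb G=\mathbb P_n-E$. Pairs of splits have an $\ell^1$ net of mesh $1/n$ whose cardinality has logarithm $\tilde O(\eta^{-3})$. All functions in (20) are bounded by $\tilde O(1)$ and are Lipschitz in the splits with constant $\tilde O(1)$. For any such family $g$ with $L^2$ norms at most $\varsigma$, Bernstein's inequality on the net gives, with high probability,

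$$\sup|\mathbb Gg|\lesssim\varsigma\,\eta^{-3/2}n^{-1/2}+\eta^{-3}n^{-1}.\tag{21}$$

All remaining bounds hold with high probability, uniformly over splits. By (21), the remainders in (20) have sampling errors $\tilde O(\Delta)$. Also,

$$d:=\mathbb G(ZL)=\tilde O((\eta n)^{-1/2}),\qquad\mathbb P_nT_\pm=\tilde O(\varepsilon+(\eta n)^{-1/2}).$$

The squares of these bounds are $\tilde O(\Delta)$, so centering in the sample covariances is negligible. Replacing $Z,Z^*$ by $F,G$ in $\mathbb G(Z^2)$ and $\mathbb G(ZZ^*)$ costs $\tilde O(\eta n^{-1/2})$.

Since $\bar y\cdot V=(Z^*-\tilde\rho Z)L$, the remaining linear term in the numerator of $R$ is

$$\mathbb G(Z^*L)-\bar y\cdot\mathbb P_nV^\perp=\tilde\rho\,d+\bar y\cdot\mathbb G(V-V^\perp)-\bar y\cdot\boldsymbol\mu.$$

The vector $V-V^\perp$ lies in a space of dimension $\tilde O(\eta^{-1})$. By (13), $E\|V-V^\perp\|^2\lesssim1$, and so the middle term is $\tilde O(\eta^{1/2}n^{-1/2})$. The right side is therefore $\rho d+\tilde O(\Delta)$.

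Combining this with (19) and (20), the numerator of $R$ equals

$$\rho(1+u+d+u^*+d^*)+\mathbb G(FG)+\tilde O(\Delta),$$

while

$$\operatorname{cov}_n(T_+,T_-)=1+2(u+d)+\mathbb G(F^2)+\tilde O(\Delta).$$

The terms depending on the splits cancel to first order in the ratio, and the second-order terms are $\tilde O(\Delta)$. Hence

$$R=\rho+\mathbb G\{FG-\rho(F^2+G^2)/2\}+\tilde O(\Delta)=r_n+\tilde O(\Delta)$$

uniformly over splits. This proves the second assertion. ∎

**D. Proof of Theorem 3.** We alter only the correlation and the response functions of $\mathbf X$. It thus suffices to compare conditional laws of $\mathbf X$ given $G$.

Let $g_{jk}(t)$ be the category probabilities under $P_n$. The identity $\Lambda(x)-\Lambda(y)=(1-e^{y-x})\Lambda(x)\Lambda(-y)$ shows that $\log g_{jk}$ is analytic in a fixed strip around the real axis. Its derivatives of each positive order are bounded there, uniformly over $\Theta$.

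The following lemma says that a fast oscillation acts like an independent latent variable, as in the correction of Sheppard (1898).

LEMMA 4. *Let $\hat g_{jk}(t,\theta)$ be positive category probabilities, continuous and of period one in $\theta$. Suppose that each $\log\hat g_{jk}(\cdot,\theta)$ is analytic in a fixed strip around the real axis, with second derivative bounded by $C_0$. Let $h^2=c_0/(p\log n)$, with $c_0$ sufficiently small. Let $\vartheta$ be uniform on $[0,1]$ and independent of $(F,G)$. Then the laws of $(\mathbf X,G)$ generated by $\hat g_{jk}(F,F/h)$ and by $\hat g_{jk}(F,\vartheta)$ are within $Cn^{-2}$ in total variation.*

PROOF. Since $\log\hat g_{jk}$ is real on the real axis, Taylor's formula gives

$$|\hat g_{jk}(t+iy,\theta)|\le\hat g_{jk}(t,\theta)\,e^{C_0y^2/2}.$$

Fix $G$. Let $\Gamma(t,\theta)$ be the vector of probabilities of all response patterns, multiplied by the conditional density of $F$ at $t$. Within the strip,

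$$\int\|\Gamma(t+iy,\theta)\|_1\,dt\le Ce^{C_0py^2/2}.$$

Shifting the contour bounds the norm of the Fourier transform of $\Gamma(\cdot,\theta)$ at $2\pi l/h$ by $C\exp(C_0py^2/2-2\pi|l|y/h)$. Take $y=2\pi/(C_0ph)$, which tends to zero. For small $c_0$, the sum of these bounds over $l\ne0$ is $O(n^{-2})$. Poisson's summation formula now gives, in $\ell^1$,

$$\int\Gamma(t,t/h)\,dt=\int_0^1h\sum_{k\in\mathbb Z}\Gamma(h(k+\theta),\theta)\,d\theta=\int_0^1\!\!\int\Gamma(t,\theta)\,dt\,d\theta+O(n^{-2}).\qquad∎$$

*Construction of $Q_n^+$.* Fix an integer $M>2/\nu+1$. We first construct a Lipschitz function $W$ of period one such that $W(\vartheta)$ has the standard normal moments of all orders below $M$.

Restrict the normal density to $[-b,b]$, and multiply it by one plus a polynomial of degree below $M$, chosen to restore these moments. The matrix of the resulting linear system converges to an invertible matrix as $b\to\infty$, and the right side is $O(b^Me^{-b^2/2})$. For large fixed $b$, the polynomial is therefore uniformly small on $[-b,b]$. The new density is bounded below there, so its quantile function is Lipschitz. Compose that function with a periodic tent map onto $[0,1]$ to obtain $W$.

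Let $\delta=c_1h^2$. Define $Q_n^+$ to have correlation $\rho/\sqrt{1-\delta}$ and category probabilities

$$g_{jk}\big(\sqrt{1-\delta}\,t+\sqrt\delta\,W(t/h)\big).$$

For small $c_1$, the inner function has slope between $1/2$ and $2$, and absolute value at most $|t|+1$. Thus $Q_n^+\in\mathcal M\cap\mathcal S$, by the choice of $B_0$.

By Lemma 4, we may replace $W(F/h)$ by $W(\vartheta)$. Next replace $W(\vartheta)$ by an independent standard normal variable $N_0$. Expand the conditional normal density of $\sqrt{1-\delta}\,F$ given $G$ to order $M$. Since the moments match, the law of the inner argument changes by $O(\delta^{M/2})=o(1/n)$ in total variation. Finally, $(\sqrt{1-\delta}\,F+\sqrt\delta N_0,G)$ is standard bivariate normal with correlation $\rho$, so the resulting law is $P_n$. The distance for one observation is $o(1/n)$, and hence the distance for the sample tends to zero.

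*Construction of $Q_n^-$.* Here the oscillations must imitate a noise of negative variance. Put

$$W_j(\theta)=\sqrt2\cos\{2\pi(2j-1)\theta\}-\frac1p\sum_{i=1}^p\sqrt2\cos\{2\pi(2i-1)\theta\}.$$

Then $|W_j|\le3$ and $|W_j'|\le Cp$. For $\vartheta$ uniform, $E[W_iW_j]=1\{i=j\}-1/p$. All joint moments of odd order vanish, because $W_j(\theta+1/2)=-W_j(\theta)$. The Gram matrix is a projection, so Bessel's inequality $\sum_j(E[gW_j])^2\le Eg^2$ holds. Thus the quantities $M_k=\sum_{|I|=k}(E\prod_{j\in I}W_j)^2$ satisfy

$$M_0=1,\qquad M_1=M_3=0,\qquad M_2\le1,\qquad M_k\le(9p)^{k-1}\quad(k\ge4).\tag{22}$$

Let $\delta=c_1\min\{p^{-4},(np^7)^{-1/4}\}/\log n$. Define $Q_n^-$ to have correlation $\rho/\sqrt{1+\delta}$ and category probabilities

$$g_{jk}(x)+\sqrt{p\delta}\,W_j(t/h)\,g_{jk}'(x)-\tfrac12\delta\,g_{jk}''(x),\qquad x=\sqrt{1+\delta}\,t.$$

These sum to one. They are positive because $g_{jk}'/g_{jk}$ and $g_{jk}''/g_{jk}$ are bounded.

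The cumulative probabilities have the same form, with $\Lambda(a_{jk}+\beta_jx)$ in place of $g_{jk}(x)$. We have $|\Lambda''|+|\Lambda'''|\le C\Lambda'$ and

$$\sqrt{p\delta}\,|W_j'|/h\le C(\delta p^4\log n)^{1/2}\le C\sqrt{c_1}.$$

For small $c_1$, their slopes in $t$ are therefore within a factor of two of the logit slopes at $x$. Hence $Q_n^-\in\mathcal M\cap\mathcal S$. The ratios $g_{jk}'/g_{jk}$ and $g_{jk}''/g_{jk}$ are bounded and analytic in a strip, so Lemma 4 applies and lets us replace $t/h$ by $\vartheta$.

Let $\pi(x)$ be the law of $\mathbf X$ under $P_n$ when the factor equals $x$. Let $s_j$ and $u_j$ be $g_{jk}'(x)/g_{jk}(x)$ and $g_{jk}''(x)/g_{jk}(x)$ at the observed category of $X_j$. Under $\pi(x)$, the pairs $(s_j,u_j)$ are independent, bounded and centered. Given $x$, the averaged model has density

$$E_\vartheta\prod_j\big(1+\sqrt{p\delta}\,W_js_j-\tfrac12\delta u_j\big)$$

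with respect to $\pi(x)$. Index the terms of the expanded product by disjoint sets $I$ and $J$, which carry the factors $s_j$ and $u_j$ respectively. The terms with $(|I|,|J|)=(0,0),(0,1),(2,0)$ sum to

$$1-\frac\delta2\Big(\sum_ju_j+\sum_{i\ne j}s_is_j\Big)=1-\frac{\delta\,\pi''(x)}{2\,\pi(x)}.$$

Let $\Xi$ be the sum of all other terms. Terms with different unions $I\cup J$ are orthogonal, and at most $2^{|I\cup J|}$ terms share a union. Since $p^2\delta\to0$, (22) gives

$$E_{\pi(x)}\Xi^2\le{\sum_{k,l}}'(Cp\delta)^kM_k\,(Cp\delta^2)^l\le C(p^2+p^3+p^7)\,\delta^4,\tag{23}$$

where the prime excludes the three pairs already counted. The three contributions come from $k=0$, $k=2$ and $k\ge4$.

Given $G$, the variable $x=\sqrt{1+\delta}\,F$ has the $N(\rho G,1-\rho^2+\delta)$ density, which we call $\mathfrak n_\delta$. After two integrations by parts, the conditional law of $\mathbf X$ is

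$$\int\pi\,\mathfrak n_0\Big\{1+\frac{\mathfrak n_\delta-\frac12\delta\,\mathfrak n_\delta''-\mathfrak n_0}{\mathfrak n_0}+\frac{\mathfrak n_\delta}{\mathfrak n_0}\,\Xi\Big\}\,dx.$$

Under $P_n$ it is $\int\pi\,\mathfrak n_0\,dx$. By the heat equation $\partial_\delta\mathfrak n_\delta=\mathfrak n_\delta''/2$ and Taylor's formula, the first fraction is $O(\delta^2)$ in $L^2(\mathfrak n_0)$. Also, $\int\mathfrak n_\delta^2/\mathfrak n_0\le C$.

Jensen's inequality and (23) now bound the chi-squared divergence of the averaged model from $P_n$ by $Cp^7\delta^4=o(1/n)$. The divergence for $n$ observations therefore tends to zero. Lemma 4 adds $O(1/n)$ to the total variation distance for the sample. ∎

**E. Proof of the Corollary.** The positive assertions follow from Theorems 1 and 2, the monotonicity and smoothness of $\ell_\pm$, and the uniform convergence of $\sqrt n(r_n-\rho)/(1-\rho^2)$ to $N(0,1)$.

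By Theorem 3, an honest upper limit is at least $\rho+c/(p\log n)$ with probability at least $1-\alpha-o(1)$ under $Q_n^+$. The same then holds under $P_n$. If $p\log n/\sqrt n$ is bounded along a subsequence, this value is at least $\rho+c'n^{-1/2}$ along it. An efficient upper limit exceeds $\rho+c'n^{-1/2}$ with limiting probability

$$\Phi\{\Phi^{-1}(1-\alpha)-c'/(1-\rho^2)\}<1-\alpha,$$

which proves (a).

For (b), apply the same transfer to $Q_n^-$, with $d_n=\rho-\rho(Q_n^-)$. If $p\le n^{1/8-\epsilon}$, then $p^{-4}\ge n^{-1/2+4\epsilon}$ and $(np^7)^{-1/4}\ge n^{-15/32}$. Hence $\sqrt n\,d_n\to\infty$. ∎
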